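# Nonparametric Testing from a B-bits Record When the Null Hypothesis Comes Later

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regression sample is often compressed before anyone knows which curve it will be compared with. We ask how many bits must be kept so that the record can afterwards be tested against any smooth reference curve. For Gaussian regression over periodic Sobolev balls, we find the exact asymptotic power and the sharp separation constant for every growing budget $B$. When the reference and the departure from it both have smoothness $m$, the squared separation radius has order $n^{-4m/(4m+1)}+n^{-2m/(2m+1)}B^{-1/2}$. The minimax rate of testing therefore survives if and only if $B\gtrsim n^{4m/\{(2m+1)(4m+1)\}}$, which is polynomially fewer bits than optimal estimation needs. The constant comes from a square-root analogue of Pinsker's extremal problem. If the references are twice as smooth as the departures, a bounded number of bits preserves the rate.

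## 1. Introduction

Measurements are quantized when they are archived or transmitted, but the questions asked of them may come much later. A signal recorded from a machine today may have to be checked against a calibration curve that is issued next year.

The literature on nonparametric inference with few bits has two main strands. The first concerns estimation. Zhu and Lafferty (2018) extended the theorem of Pinsker (1980) to quantized estimators, and found that order $n^{1/(2m+1)}$ bits are necessary and sufficient for the optimal rate at smoothness $m$. The second concerns testing. Szabó, Vuursteen and van Zanten (2023) obtained minimax rates when the sample is split among machines that all know the null hypothesis. Li, Liu, Xu and Shang (2019) studied the model

$$y_i=g_0(i/n)+\sigma\epsilon_i,\qquad i=1,\dots,n, \tag{1}$$

and the hypothesis $g_0=g_*$. They showed that quantized local averages occupying order $n^{3/(4m+1)}\log n$ bits retain the minimax rate of testing $n^{-2m/(4m+1)}$.

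Li et al. handle a nonzero $g_*$ by subtracting it from the data before quantization, so their quantizer knows the null hypothesis. If only the stored record is limited, such a quantizer could run the test itself and store one bit. We ask what happens without this knowledge: *how many bits are needed if $g_*$ is revealed only after the sample has been quantized?* To our knowledge this question has not been studied.

We give three results. First, we construct a quantizer that does not use $g_*$, together with a test that is asymptotically valid for every $g_*$ in a Sobolev ball. Second, we prove that no scheme with the same budget has greater asymptotic worst-case power. This determines the separation radius, constant included, as $n,B\to\infty$ at any relative speed. Third, we remove the shared random seed when $B\gg\log n$, and attain the optimal rate in polynomial time. For $m=2$ the critical budget is $n^{8/45}$, compared with $n^{9/45}$ for estimation and $n^{15/45}\log n$ in Li et al.

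The closest work outside regression concerns compression for similarity queries (Ahlswede, Yang and Zhang, 1997; Ingber and Weissman, 2013) and the estimation of a correlation from $B$ bits (Hadar, Liu, Polyanskiy and Shayevitz, 2019). Like the protocol of Hadar et al., our quantizer uses the side-information idea of Wyner and Ziv (1976). We take it in the Poisson form of Li and Anantharam (2021).

Section 2 describes the procedure, Section 3 states its properties, and Section 4 gives the two extensions. The proofs are in the appendices.

**Notation.** We write $\|\cdot\|$ for the $L^2[0,1]$ norm, $\Phi$ for the standard normal distribution function, and $z_p=\Phi^{-1}(p)$. The relation $a\sim b$ between numbers means $a/b\to1$, and $\lesssim,\asymp,\ll$ have their usual meanings. Limits are taken as $\min(n,B)\to\infty$.

## 2. Methodology

### 2.1 The Testing Problem and the Classical Statistic

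Let $\varphi_{2k-1}(x)=\sqrt2\cos(2\pi kx)$, $\varphi_{2k}(x)=\sqrt2\sin(2\pi kx)$ and $\omega_{2k-1}=\omega_{2k}=2\pi k$. The periodic Sobolev ball is

$$S^m_\rho=\Big\{\sum_{j\ge1}f_j\varphi_j:\ \sum_{j\ge1}\omega_j^{2m}f_j^2\le\rho^2\Big\}.$$

For a reference $g_*\in S^s_{\rho_*}$, we test

$$H_0:\ g_0=g_*\qquad\text{against}\qquad H_1(\delta):\ g_0-g_*\in S^m_\rho,\quad \|g_0-g_*\|\ge\delta .$$

The following condition is assumed throughout.

**Condition (A).** The errors in (1) are independent $N(0,1)$. The constants $\sigma,\rho,\rho_*>0$ and $s\ge m\ge1$ are fixed and known.

A *$B$-bits scheme* has a random seed independent of the data. From the sample and the seed, it computes a record $M\in\{1,\dots,2^B\}$. It rejects with a probability $\phi$ that is a measurable function of $M$, the seed and $g_*$. The reference may not depend on the noise or the seed.

The *size* of the scheme is the supremum of $E\phi$ under $H_0$ over all references. Its *power at $\delta$* is the infimum of $E\phi$ over all references and all $g_0$ in $H_1(\delta)$.

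Put $N=2\lfloor(n-1)/2\rfloor$. Unless indicated otherwise, sums run over $j\le N$. Define

$$X_j=\frac{1}{\sigma\sqrt n}\sum_{i=1}^ny_i\varphi_j(i/n),\qquad \vartheta_j=\frac{\sqrt n}{\sigma}\langle g_*,\varphi_j\rangle,\qquad \mu_j=\frac{\sqrt n}{\sigma}\langle g_0-g_*,\varphi_j\rangle .$$

With the full data, the asymptotically optimal statistic (Ermakov, 1990) is

$$T^\circ=\sum q_j\{(X_j-\vartheta_j)^2-1\},\qquad q_j=\{1-(h\omega_j)^{2m}\}_+ ,$$

for a suitable $h$. The obstacle is the cross term $\sum q_jX_j\vartheta_j$, whose two factors are never available at the same time.

### 2.2 Choice of the Weights

Write $R=n\rho^2/\sigma^2$, $R_*=n\rho_*^2/\sigma^2$ and $K=B\ln2$. Set

$$a_m=\frac{16m^2}{\pi(2m+1)(4m+1)},\qquad b_s=\frac1{2\pi}\,\mathrm{Beta}\Big(\frac12-\frac1{4s},\,1+\frac1s\Big),$$

$$h_*=\Big\{\frac{2b_s}{(2s+1)R_*}\Big\}^{1/(2s+1)},\qquad W=\frac{b_s}{h_*}.$$

Let $\kappa_j\in(0,1)$ be the solution of

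$$(1-\kappa_j^2)^2/\kappa_j=(h_*\omega_j)^{2s}. \tag{2}$$

For a fixed $z>0$, define

$$\delta^2_{n,B}(z)=\min_{h>0}\Big\{\rho^2h^{2m}+\frac{z\sigma^2}{n}\Big(\frac{a_m}{h}+\frac{2W^2}{B\ln2}\Big)^{1/2}\Big\}. \tag{3}$$

From now on $h$ is a minimizer in (3), the weights $q_j$ use this $h$, and $V=(a_m/h+2W^2/K)^{1/2}$.

### 2.3 Two-Stage Quantization

Split the budget into $B_2=\lceil3\log_2B\rceil$ and $B_1=B-B_2$. Put

$$\eta_0=\min(B,W)^{-1/4},\qquad \tau^2=\frac{\sum\kappa_j}{2(1-\eta_0)B_1\ln2}.$$

Let $\gamma_x$ be the density on $\mathbb R^N$ of independent $N(x_j,\tau^2/\kappa_j)$ variables.

The seed contains a Poisson process of points $(U_i,\ell_i,e_i)$ in $\mathbb R^N\times\{1,\dots,2^{B_1}\}\times\mathbb R_+$, with intensity Lebesgue $\times$ uniform $\times$ Lebesgue. It also contains independent uniform check values $H(i,k)\in\{1,\dots,2^{B_2}\}$, for each point $i$ and integer $k$.

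> **Algorithm 1 (quantization, without $g_*$).**
>
> 1. Let $I$ minimize $e_i/\gamma_X(U_i)$, and write $U=U_I$. Store $\ell_I$.
> 2. Compute $A=\sum q_j\{X_j^2-1+2\kappa_j^2X_j(U_j-X_j)\}$. Store $H(I,\lfloor BA/V\rfloor)$.

The record occupies $B_1+B_2=B$ bits.

### 2.4 $B$-bits Nonparametric Testing

Once $g_*$ is known, compute

$$V_\vartheta^2=2\sum q_j^2+4\tau^2\sum q_j^2\{\kappa_j^3+(h_*\omega_j)^{2s}\vartheta_j^2\}.$$

> **Algorithm 2 (testing, without the sample).**
>
> 1. Among the points carrying the stored label, let $\widehat I$ minimize $e_i/\gamma_\vartheta(U_i)$.
> 2. Compute $\widehat C=\sum q_j(2U_{\widehat I,j}\vartheta_j-\vartheta_j^2)$.
> 3. Accept $H_0$ if and only if $H(\widehat I,k)$ equals the stored check value for some integer $k$ with $-BV\le kV/B-\widehat C\le z_{1-\alpha}V_\vartheta$.

When $\widehat I=I$, the difference $A-\widehat C$ equals

$$T=T^\circ+2\sum q_j(\kappa_j^2X_j-\vartheta_j)(U_j-X_j). \tag{4}$$

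The vector $U$ is a noisy copy of $X$, which replaces $X$ in the cross term. The quantizer knows the noise $U-X$, and $\kappa_j^2X_j$ is its guess of the unseen $\vartheta_j$. The second stage thus cancels in advance the part of the error that the quantizer can predict.

## 3. Asymptotic Theory

### 3.1 Distribution of the Statistic under $H_0$

**Theorem 1.** Under $H_0$, uniformly over $g_*\in S^s_{\rho_*}$, we have $P(\widehat I=I)\to1$ and $T/V_\vartheta\overset{d}{\to}N(0,1)$. The rejection probability of Algorithm 2 tends to $\alpha$, also uniformly.

### 3.2 Asymptotic Power

**Theorem 2.** The power of Algorithms 1 and 2 at $\delta_{n,B}(z)$ is at least $\Phi(z-z_{1-\alpha})-o(1)$.

**Theorem 3.** Every sequence of $B$-bits schemes of size at most $\alpha+o(1)$ has power at $\delta_{n,B}(z)$ at most $\Phi(z-z_{1-\alpha})+o(1)$.

The least favorable alternative in Theorem 3 has two parts. At frequencies of order $1/h$ it adds a little energy, as in the classical problem. At frequencies of order $1/h_*$ it leaves the marginal law of the data unchanged and slightly lowers their correlation with the reference. The quantizer cannot detect this second part on its own.

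### 3.3 The Critical Budget

Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. Let $\delta^*_{n,B}$ be the infimum of the $\delta$ at which some $B$-bits scheme of size at most $\alpha$ has power at least $1-\beta$. Put

$$B_n^*=n^{\frac{2}{2s+1}-\frac{2}{4m+1}}.$$

**Corollary 4.** With $z=z_{1-\alpha}+z_{1-\beta}$, we have $\delta^*_{n,B}\sim\delta_{n,B}(z)$. In particular,

$$(\delta^*_{n,B})^2\sim\begin{cases}z\Big(\dfrac{2}{B\ln2}\Big)^{1/2}\Big\{\dfrac{(2s+1)\rho_*^2}{2}\Big\}^{\frac1{2s+1}}\Big(\dfrac{b_s\sigma^2}{n}\Big)^{\frac{2s}{2s+1}},&B\ll B_n^*,\\[3ex](4m+1)\,\rho^{\frac2{4m+1}}\Big(\dfrac{z\sigma^2\sqrt{a_m}}{4mn}\Big)^{\frac{4m}{4m+1}},&B\gg B_n^*.\end{cases} \tag{5}$$

Moreover, there is a constant $B_0$ such that, uniformly for $n,B\ge B_0$,

$$(\delta^*_{n,B})^2\asymp n^{-\frac{4m}{4m+1}}+n^{-\frac{2s}{2s+1}}B^{-1/2}.$$

The second line of (5) is the full-data radius, and (3) describes the whole transition between the two lines. If $s<2m$, the minimax rate is attainable exactly when $B\gtrsim B_n^*$. If $s\ge2m$, a constant budget suffices. The same doubling of smoothness appears in the theory of adaptive confidence balls (Robins and van der Vaart, 2006).

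For $s=m$ we have $B_n^*\ll n^{1/(2m+1)}$. A record can therefore support a rate-optimal test against any given reference while being too short to yield a rate-optimal estimate of $g_0$.

The constant $W$ has a variational meaning:

$$W\sim\max\Big\{\sum\Big(\frac{\vartheta_j^2}{1+\vartheta_j^2}\Big)^{1/2}:\ \sum\omega_j^{2s}\vartheta_j^2\le R_*\Big\}.$$

Indeed, $\vartheta^2/(1+\vartheta^2)\le\kappa^4+(1-\kappa^2)^2\vartheta^2$. By (2), the $j$th term is therefore at most $\{\kappa_j+\kappa_j^3+(h_*\omega_j)^{2s}\vartheta_j^2\}/2$, with equality at $\vartheta_j^2=\kappa_j^2/(1-\kappa_j^2)$. Lemma 7 evaluates the sums. Without the square roots, this is Pinsker's extremal problem.

## 4. Extensions

### 4.1 Schemes without a Shared Seed

The argument of Newman (1991) removes the seed at a cost of $O(\log n)$ bits.

**Proposition 5.** If $B/\log n\to\infty$, then $\delta^*_{n,B}\sim\delta_{n,B}(z)$ remains true for schemes in which the quantizer randomizes privately and no seed is shared.

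### 4.2 A Polynomial-Time Scheme

The search in Algorithm 1 is not computationally practical. The one-bit periodic features of Schellekens and Jacques (2022) can replace it at the cost of a constant factor.

**Proposition 6.** For every $\eta\in(0,1)$ there is $z>0$ such that, for all large $n$ and $B$, some $B$-bits scheme has size at most $\eta$ and power at least $1-\eta$ at $\delta_{n,B}(z)$. It uses $O(n\log n+nB+B^2)$ elementary operations and look-ups in the seed.

## 5. Discussion

Postponing the null hypothesis adds exactly $2W^2/(B\ln2)$ to the variance term in the optimal separation radius. Our setting is narrower than that of Li et al. (2019) in two respects: the errors are Gaussian with known variance, and the quantizer sees the whole sample before writing its record. We have not treated unknown smoothness, or references that are rougher than the departures.

## References

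- Ahlswede, R., Yang, E.-H. and Zhang, Z. (1997). Identification via compressed data. *IEEE Trans. Inform. Theory* 43.
- Ermakov, M. S. (1990). Minimax detection of a signal in a Gaussian white noise. *Theory Probab. Appl.* 35.
- Hadar, U., Liu, J., Polyanskiy, Y. and Shayevitz, O. (2019). Communication complexity of estimating correlations. arXiv:1901.09100.
- Ingber, A. and Weissman, T. (2013). The minimal compression rate for similarity identification. arXiv:1312.2063.
- Lehec, J. (2013). Representation formula for the entropy and functional inequalities. *Ann. Inst. H. Poincaré Probab. Statist.* 49.
- Li, C. T. and Anantharam, V. (2021). A unified framework for one-shot achievability via the Poisson matching lemma. *IEEE Trans. Inform. Theory* 67.
- Li, K., Liu, R., Xu, G. and Shang, Z. (2019). Nonparametric inference under B-bits quantization. arXiv:1901.08571.
- Newman, I. (1991). Private vs. common random bits in communication complexity. *Inform. Process. Lett.* 39.
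- Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inform. Transm.* 16.
- Robins, J. and van der Vaart, A. (2006). Adaptive nonparametric confidence sets. *Ann. Statist.* 34.
- Schellekens, V. and Jacques, L. (2022). Breaking the waves: asymmetric random periodic features for low-bitrate kernel machines. *Inf. Inference* 11.
- Szabó, B., Vuursteen, L. and van Zanten, H. (2023). Optimal high-dimensional and nonparametric distributed testing under communication constraints. *Ann. Statist.* 51.
- Wyner, A. and Ziv, J. (1976). The rate-distortion function for source coding with side information at the decoder. *IEEE Trans. Inform. Theory* 22.
- Zhu, Y. and Lafferty, J. (2018). Quantized minimax estimation over Sobolev ellipsoids. *Inf. Inference* 7.

## Appendix A. Structure of the Proofs

- Lemmas 7 and 8 evaluate the weights and reduce (1) to a sequence model.
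- Theorems 1 and 2 follow from the decomposition (4) and the Poisson matching lemma, quoted as Lemma 9.
- Theorem 3 uses a Gaussian prior with two frequency ranges. Lemma 10 controls the low range, and the Neyman–Pearson lemma combines it with the high range.

## Appendix B. Useful Lemmas

**Lemma 7.** The following relations hold.

(i) $\sum\kappa_j\sim W$, $\ \sum\kappa_j^3\sim\frac{2s-1}{2s+1}W$, and $R_*h_*^{2s}=\frac{2}{2s+1}W$.

(ii) $Rh^{2m}=\dfrac{za_m}{4mhV}\le\dfrac{zV}{4m}$, and $n^{-1/2}\lesssim h\ll h_*$.

(iii) $2\sum q_j^2\sim a_m/h$, and $2\sum q_j(1-q_j)\sim a_m/(4mh)$.

*Proof.* We have $\kappa_j=\kappa(h_*\omega_j)$, where $\kappa(\cdot)$ is decreasing with inverse $x(\kappa)=(1-\kappa^2)^{1/s}\kappa^{-1/(2s)}$. Hence

$$\int_0^\infty\kappa(x)^p\,dx=p\int_0^1\kappa^{p-1}x(\kappa)\,d\kappa=\frac p2\,\mathrm{Beta}\Big(\frac p2-\frac1{4s},\,1+\frac1s\Big).$$

This is $\pi b_s$ for $p=1$ and $\pi b_s(2s-1)/(2s+1)$ for $p=3$. Since $\omega_j=\pi j+O(1)$ and $Nh_*\to\infty$, Riemann sums give the first two claims of (i). The third is the definition of $h_*$.

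The identity in (ii) is the first-order condition in (3), and the inequality follows from $V^2\ge a_m/h$. Thus $h^{2m+1}V\asymp1/n$. As $V\gtrsim h^{-1/2}$, we get $h\lesssim n^{-2/(4m+1)}\ll h_*$. Then $V\lesssim1/h$, so $h^{2m}\gtrsim1/n$.

In particular, $q_j=0$ for $j>N$ when $n$ is large. Part (iii) follows by Riemann sums. ∎

**Lemma 8.** Uniformly over all references and departures, the law of $X$ is within $o(1)$ in total variation of the law of $\vartheta+\mu+\xi$, where $\xi$ is standard normal in $\mathbb R^N$. If $g_0$ lies in the span of $\varphi_1,\dots,\varphi_N$, the two laws coincide. In that case the sample consists of $X$ and an independent residual whose law does not depend on $g_0$.

*Proof.* The vectors $n^{-1/2}(\varphi_j(i/n))_{i\le n}$, $j\le N$, are orthonormal. This proves the last two claims and shows that $X$ always has identity covariance.

For a coordinate of frequency $k<n/2$, the difference $EX_j-\vartheta_j-\mu_j$ is $\sqrt n/\sigma$ times a signed sum of the coefficients of $g_0$ at the frequencies $pn\pm k$, $p\ge1$. Different $j$ involve disjoint sets of coefficients, and $g_0\in S^m_{\rho+\rho_*}$. By the Cauchy–Schwarz inequality, the squared differences sum to $O(n^{1-2m})=o(1)$. ∎

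**Lemma 9** (Li and Anantharam, 2021, Definition 1 and Lemma 1). Let $\nu$ be a $\sigma$-finite measure on a Polish space, and let $(u_i,e_i)$ be a Poisson process with intensity $\nu\times$ Lebesgue measure on $\mathbb R_+$. For a probability density $f$ with respect to $\nu$, let $u_f$ be the point minimizing $e_i/f(u_i)$. Then $u_f$ has density $f$. For any other density $f'$,

$$P(u_{f'}\ne u_f\mid u_f)\le f(u_f)/f'(u_f).$$

The next lemma limits what a record can reveal about a change in correlation. The lower bound of Hadar et al. (2019) concerns a common correlation $c$ and differs from their upper bound by the factor $(1+|c|)^2$. Theorem 3 needs unequal correlations, no loss in the constant, and the whole power curve. Step 2 of the proof uses Föllmer's relation between entropy and drift; see Lehec (2013).

**Lemma 10.** Let $(X_j,Y_j)$, $j\le J$, be independent standard bivariate normal pairs with correlations $\tanh r_j$. Let $M$ be a possibly randomized function of $X$ with at most $e^K$ values, where $K\ge1$. Let $\phi(M,Y)\in[0,1]$.

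Denote by $p(\lambda)$ the value of $E\phi$ when every $r_j$ is replaced by $r_j-\lambda$, for $0\le\lambda<\min_jr_j$. With $\psi=\Phi'\circ\Phi^{-1}$,

$$\int_{p(0)}^{p(\lambda)}\frac{dx}{\psi(x)+2K^{-1/4}}\le\lambda\sqrt{2K}. \tag{6}$$

Consequently, if $K\to\infty$ and $\lambda\sqrt{2K}$ stays bounded, then uniformly in $J,r,M$ and $\phi$,

$$p(\lambda)\le\Phi\{\Phi^{-1}(p(0))+\lambda\sqrt{2K}\}+o(1). \tag{7}$$

*Proof.* Write $f_l(x)=P(M=l\mid X=x)$ and $\phi_l=\phi(l,\cdot)$. We may assume that these functions are smooth with bounded derivatives, and that each $f_l$ is bounded away from zero. To arrange this, apply the Ornstein–Uhlenbeck semigroup for a short time, and mix $(f_l)$ with a little of the uniform distribution. The approximations converge in Gaussian $L^1$, so (6) passes to the limit.

Since $r$ is arbitrary, (6) follows once we show

$$p'(0)\le\sqrt{2K}\,\{\psi(p(0))+2K^{-1/4}\}. \tag{8}$$

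*Step 1: a formula for the derivative.* Put $t_j=-\ln\tanh r_j$ and $\bar t=\max_jt_j$. Let the $Z_j$ be independent stationary Ornstein–Uhlenbeck processes with generator $\partial^2-x\partial$, and freeze $Z_j$ at time $t_j$. We may take $Y=Z(0)$ and $X=Z(\bar t)$.

Let $P^j_t$ be the semigroup in coordinate $j$, and define

$$F_l(t,\cdot)=\prod_jP^j_{(t_j-t)_+}f_l,\qquad G_l(t,\cdot)=\prod_jP^j_{\min(t,t_j)}\phi_l,\qquad v_j(t)=\partial_j\ln F_M(t,Z(t)).$$

Thus $F_l(t,Z(t))=P(M=l\mid Z(t))$. With Gaussian inner products, $E\phi=\sum_l\langle f_l,\prod_jP^j_{t_j}\phi_l\rangle$. Symmetry of the semigroups and integration by parts give, for every $t\in[0,\bar t]$,

$$\frac{\partial E\phi}{\partial t_j}=-\sum_l\langle\partial_jF_l(t,\cdot),\partial_jG_l(t,\cdot)\rangle=-E\{v_j(t)\,\partial_jG_M(t,Z(t))\}.$$

Also $-dt_j/dr_j=2\sinh t_j=2\int_0^{t_j}e^{t_j-2t}\,dt$. Therefore

$$p'(0)=-2\sum_j\int_0^{t_j}e^{t_j-2t}\,E\{v_j(t)\,\partial_jG_M(t,Z(t))\}\,dt.$$

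Now run time backwards from $\bar t$, with $M$ included in the initial $\sigma$-field. Coordinate $j$ rests until time $t_j$ is reached. It is then an Ornstein–Uhlenbeck process driven by a Brownian motion $\beta_j$, independent of $(X,M)$. In this direction, $G_M(t,Z(t))$ is a martingale with differential $\sqrt2\sum_{j:t_j>t}\partial_jG_M\,d\beta_j$ and terminal value $\phi(M,Y)$.

Let $S$ be the terminal value of the stochastic integral, in the same direction, of $-\sqrt2\sum_{j:t_j>t}e^{t_j-2t}v_j(t)\,d\beta_j$. The Itô isometry gives

$$p'(0)=E(\phi S),\qquad\langle S\rangle=2\mathcal V,\qquad\mathcal V=\sum_j\int_0^{t_j}e^{2t_j-4t}v_j(t)^2\,dt. \tag{9}$$

*Step 2: a bound on $\mathcal V$.* Put $\Lambda(t)=-\ln F_M(t,Z(t))\ge0$. In this step, sums at time $t$ are over the $j$ with $t_j>t$.

By Mehler's formula, $F_l(t,x)$ is the mean of a $[0,1]$-valued function of a standard normal vector $\Gamma$. Tilt the law of $\Gamma$ by this function. The tilted law has relative density at most $1/F_l$. By Gaussian integration by parts, its mean $b$ has coordinates $(e^{2(t_j-t)}-1)^{1/2}\partial_j\ln F_l$. Jensen's inequality, applied to $e^{b\cdot\Gamma}$ under the tilted law, gives $e^{|b|^2}\le e^{|b|^2/2}/F_l$. Hence

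$$\sum_j(e^{2(t_j-t)}-1)\,v_j(t)^2\le2\Lambda(t). \tag{10}$$

Next run time forwards, conditionally on $M$. By Doob's transform, $dZ_j=(2v_j-Z_j)\,dt+\sqrt2\,d\tilde\beta_j$ for $t<t_j$, with Brownian motions $\tilde\beta_j$. Itô's formula and the backward equation for $F_l$ give

$$d\Lambda=-\sum_jv_j^2\,dt-\sqrt2\sum_jv_j\,d\tilde\beta_j.$$

Using (10) and then integrating $d(e^{-2t}\Lambda)$, we find

$$\mathcal V\le\int_0^{\bar t}e^{-2t}\Big(2\Lambda+\sum_jv_j^2\Big)dt\le\Lambda(0)-\mathcal N,\qquad\mathcal N=\sqrt2\int_0^{\bar t}e^{-2t}\sum_jv_j\,d\tilde\beta_j.$$

The mean of $\Lambda(0)$ is the entropy of $M$ given $Y$, which is at most $K$. Thus $E\mathcal V\le K$ and $E\mathcal N^2\le2E\mathcal V\le2K$. Summing over the values of $M$ also gives $P\{\Lambda(0)>K+x\}\le e^{-x}$. It follows that

$$E(\mathcal V-K)_+\le1+\sqrt{2K}.$$

*Step 3: comparison with a normal variable.* Let $S'$ be the integral $S$ stopped when its quadratic variation reaches $2K$. Then

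$$E(S-S')^2=2E(\mathcal V-K)_+\le5\sqrt K.$$

Put $S''=S'+(2K-\langle S'\rangle)^{1/2}\Gamma_0$, where $\Gamma_0$ is an independent standard normal variable. The exponential martingale gives $Ee^{uS''}=e^{Ku^2}$, so $S''$ is $N(0,2K)$. Since $\phi\in[0,1]$ has mean $p(0)$, the Neyman–Pearson argument gives

$$E(\phi S')=E(\phi S'')\le\sqrt{2K}\,\psi(p(0)).$$

Together with (9) and $E|S-S'|\le\sqrt5K^{1/4}$, this proves (8).

Finally, suppose that (7) fails. Pass to a subsequence along which $p(0)\to p_0$, $p(\lambda)\to p_1$ and $\lambda\sqrt{2K}\to w$, with $p_1>\Phi\{\Phi^{-1}(p_0)+w\}$. Fatou's lemma in (6) gives $\Phi^{-1}(p_1)-\Phi^{-1}(p_0)\le w$, a contradiction. ∎

## Appendix C. Proofs of the Main Results

By Lemma 8 we may take $X=\vartheta+\mu+\xi$. All estimates below are uniform over the parameters.

**Proof of Theorem 1.** By Lemma 9, $\zeta=U-X$ is independent of $X$ and has independent $N(0,\tau^2/\kappa_j)$ coordinates. Also $\tau^2\sim W/(2K)$.

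*Decoding.* Given $X$, apply Lemma 9 to the law $\gamma_X\times$ uniform and, for each label $l$, to $\gamma_\vartheta\times$ the point mass at $l$. On the event $\ell_I=l$, this gives

$$P(\widehat I\ne I\mid X,U,\ell_I)\le2^{-B_1}\gamma_X(U)/\gamma_\vartheta(U).$$

Under $H_0$,

$$\ln\frac{\gamma_X(U)}{\gamma_\vartheta(U)}=\frac1{2\tau^2}\sum\kappa_j(\xi_j^2+2\xi_j\zeta_j).$$

This has mean $(1-\eta_0)B_1\ln2$ and variance $O(K^2/W+K)=o(\eta_0^2K^2)$. Since $\eta_0K\to\infty$, we obtain $P(\widehat I\ne I)\to0$.

*Normality.* Under $H_0$, the statistic (4) equals

$$T_0=\sum q_j(\xi_j^2-1)+2\sum q_j\{\kappa_j^2\xi_j-(1-\kappa_j^2)\vartheta_j\}\zeta_j.$$

By Lyapunov's theorem, the first sum is asymptotically normal with variance $2\sum q_j^2$. The second sum equals $2\tau\sqrt\Sigma\,\Gamma$, where $\Gamma$ is standard normal and independent of $\xi$, and

$$\Sigma=\sum q_j^2\{\kappa_j^2\xi_j-(1-\kappa_j^2)\vartheta_j\}^2/\kappa_j.$$

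By (2), $E\Sigma=\sum q_j^2\{\kappa_j^3+(h_*\omega_j)^{2s}\vartheta_j^2\}$. Lemma 7(i) and $h\ll h_*$ give $1/3-o(1)\le E\Sigma/W\le1+o(1)$.

The terms of $\Sigma$ are squares of independent normal variables of variance at most one, so $\operatorname{Var}\Sigma\le4E\Sigma$. Hence $\Sigma/E\Sigma\to1$ in probability, and

$$T_0/V_\vartheta\overset d\to N(0,1),\qquad 1/3-o(1)\le V_\vartheta^2/V^2\le1+o(1). \tag{11}$$

*The check value.* Algorithm 2 examines $O(B^2)$ pairs $(\widehat I,k)$. Each pair other than $(I,\lfloor BA/V\rfloor)$ matches the stored value with probability at most $B^{-3}$. So under either hypothesis, outside an event of probability $O(1/B)$, the test accepts exactly when

$$\widehat I=I\quad\text{and}\quad-BV\le T-\varepsilon\le z_{1-\alpha}V_\vartheta, \tag{12}$$

where $\varepsilon\in[0,V/B)$ is the rounding error. With (11), this proves the theorem. ∎

**Proof of Theorem 2.** Put $Q=\sum q_j\mu_j^2$. Since $q_j\ge1-(h\omega_j)^{2m}$ for all $j$, and $q_j=0$ for $j>N$,

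$$Q\ge n\delta_{n,B}^2(z)/\sigma^2-Rh^{2m}=zV.$$

By (4), $T=Q+T_0+T_1$, where $T_1=2\sum q_j\mu_j(\xi_j+\kappa_j^2\zeta_j)$. This term has mean zero and variance at most $4(1+\tau^2)Q$.

Since $V\to\infty$ and $\tau^2\lesssim V/\sqrt K$, we have $T_1=o_P(Q)$. Thus $T\ge T_0+zV-o_P(V)$. By (12), a decoding failure leads to rejection except with vanishing probability. By (11), the acceptance probability is therefore at most

$$\Phi(z_{1-\alpha}-zV/V_\vartheta)+o(1)\le\Phi(z_{1-\alpha}-z)+o(1).\qquad∎$$

**Proof of Theorem 3.** Fix $0<z'<z$, and let $h$ and $V$ correspond to $z$. We bound the power at $\delta_{n,B}(z')$ by $\Phi(z-z_{1-\alpha})+o(1)$. Letting $z\downarrow z'$ then proves the theorem.

*The priors.* Fix a large $L$ and a small $\eta>0$. Define

$$\mathcal J=\{j:h_*\omega_j\le L\},\qquad\lambda=\frac{zW}{KV}\le\frac z{\sqrt{2K}},$$

$$\nu_j=\frac{\kappa_j^2}{1-\kappa_j^2},\qquad\kappa_j'=\tanh(\operatorname{artanh}\kappa_j-\lambda).$$

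On $\mathcal J$ the $\kappa_j$ are bounded away from zero, so $0<\kappa_j'<\kappa_j$ for large $B$.

Both priors have independent coordinates. Under both, $\vartheta_j$ is $N(0,\nu_j)$ for $j\in\mathcal J$ and zero otherwise. Under the null prior, $\mu=0$. Under the alternative prior:

- For $j\in\mathcal J$, the pair $(\vartheta_j,\vartheta_j+\mu_j)$ is centered normal, with both variances $\nu_j$ and correlation $\kappa_j'/\kappa_j$.
- For $j\notin\mathcal J$, $\mu_j$ is $N(0,u_j)$ with $u_j=2(1-\eta)zq_j/V$.

For $j\in\mathcal J$, the addition formula for $\tanh$ shows that the variance of $\mu_j$ is

$$u_j=2\nu_j\Big(1-\frac{\kappa_j'}{\kappa_j}\Big)=\frac{2\kappa_j\tanh\lambda}{1-\kappa_j\tanh\lambda}\sim2\lambda\kappa_j .$$

*The constraints.* We use (2), Lemma 7 and $|\mathcal J|=o(1/h)$. There are constants $c_L,c_L'<1$, both tending to one as $L\to\infty$, such that

$$E\sum\omega_j^{2s}\vartheta_j^2=h_*^{-2s}\sum_{j\in\mathcal J}\kappa_j(1-\kappa_j^2)\sim c_LR_*,$$

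$$\sum\omega_j^{2m}u_j=O(\lambda h_*^{-2m-1})+\{1-\eta+o(1)\}R\sim(1-\eta)R,$$

$$\sum u_j\sim c_L'\,\frac{2zW^2}{KV}+(1-\eta)\Big(\frac{za_m}{hV}+Rh^{2m}\Big).$$

In the second line we used $\lambda\to0$ and $h_*^{-2m-1}\lesssim n$, which holds because $s\ge m$.

With $c_L'=1$ and $\eta=0$, the last expression would equal $zV+Rh^{2m}$. On the other hand, $n\delta_{n,B}^2(z')/\sigma^2\le z'V+Rh^{2m}$, and $Rh^{2m}\lesssim V$. We can therefore choose $L$ and $\eta$ so that $\sum u_j$ exceeds $n\delta_{n,B}^2(z')/\sigma^2$ by a fixed positive multiple of $V$.

Each of $\sum\omega_j^{2s}\vartheta_j^2$, $\sum\omega_j^{2m}\mu_j^2$ and $\sum\mu_j^2$ is a weighted sum of independent $\chi^2_1$ variables, whose largest weight is negligible relative to the total. By Chebyshev's inequality, the priors satisfy the two Sobolev constraints and the separation constraint with probability tending to one.

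Set $\phi=0$ for references outside $S^s_{\rho_*}$, and let $E_0,E_1$ denote expectations under the two priors. Then $E_0\phi\le\alpha+o(1)$, and the power is at most $E_1\phi+o(1)$.

*Low frequencies.* Include the residual of Lemma 8 in the seed. For $j\in\mathcal J$, the variances of $X_j$ and $\vartheta_j$ are the same under both priors. Their correlation is $\kappa_j$ under the null prior and $\kappa_j'$ under the alternative prior.

Condition on the seed and on $X^+=(X_j)_{j\notin\mathcal J}$, which are independent of these pairs. Let $p_0,p_1$ be the conditional rejection probabilities. After standardizing the pairs, Lemma 10 gives, uniformly in the conditioning,

$$p_1\le\Phi\{\Phi^{-1}(p_0)+w\}+o(1),\qquad w=\lambda\sqrt{2K}. \tag{13}$$

*Combining the two ranges.* Introduce an independent variable $\Gamma$ that is $N(0,1)$ under the null and $N(w,1)$ under the alternative. Consider the test that rejects when $\Gamma>-\Phi^{-1}(p_0)$. It depends only on the seed, $X^+$ and $\Gamma$. Its size is $E_0\phi$, and by (13) its power is at least $E_1\phi-o(1)$.

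The log likelihood ratio of these observations is

$$w\Gamma-\frac{w^2}2+\frac12\sum_{j\notin\mathcal J}\Big\{\frac{u_jX_j^2}{1+u_j}-\ln(1+u_j)\Big\}.$$

Here $\max_ju_j\to0$, and by Lemma 7(iii),

$$w^2+\frac12\sum_{j\notin\mathcal J}u_j^2\le\frac{z^2}{V^2}\Big(\frac{2W^2}K+\frac{a_m}h\Big)+o(1)=z^2+o(1).$$

Take any subsequence along which the left side converges, say to $\bar z^2\le z^2$. Along it, the log likelihood ratio converges under the null to $N(-\bar z^2/2,\bar z^2)$. The Neyman–Pearson lemma now gives $E_1\phi\le\Phi(z-z_{1-\alpha})+o(1)$. ∎

**Proof of Corollary 4.** For $z'>z$, apply Theorems 1 and 2 with a nominal level slightly below $\alpha$. This gives $\delta^*_{n,B}\le\delta_{n,B}(z')$ eventually. For $z'<z$, Theorem 3 gives the reverse inequality.

By (3), the ratio $\delta^2_{n,B}(z')/\delta^2_{n,B}(z)$ lies between $1$ and $z'/z$. Hence $\delta^*_{n,B}\sim\delta_{n,B}(z)$ along every sequence with $\min(n,B)\to\infty$. In particular, the two are within a factor of two once $n$ and $B$ exceed a constant.

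Deleting either term under the square root in (3) and taking the infimum over $h$ gives the two expressions in (5). The value of (3) lies between their maximum and their sum, which proves the remaining claims. ∎

**Proof of Proposition 5.** The lower bound is unchanged. For the upper bound, fix $z<z'<z''$. Run Algorithms 1 and 2 with parameter $z'$, a nominal level slightly below $\alpha$, and budget $B'=B-\lceil2\log_2n\rceil\sim B$. By (3), $\delta_{n,B'}(z')\le\delta_{n,B}(z'')$ eventually.

Measure distance between functions by the Euclidean distance between their values at the design points. The references and the admissible departures then have $1/n$-nets, consisting of their own members, of size $e^{O(n\log n)}$. Add the zero departure to the second net.

By Hoeffding's inequality and a union bound, there is a fixed list of $n^2$ seeds whose average reproduces the rejection probability within $o(1)$ at every pair of net points. The quantizer picks a seed from this list at random and stores its index. The tester replaces $g_*$ by the nearest net point. Moving the reference and the departure to their net points changes the law of the data by $O(1/n)$ in total variation, so both error bounds persist. Let $z''\downarrow z$. ∎

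**Proof of Proposition 6.** Put $x_j=(q_j\kappa_j)^{1/2}X_j$, $x_j'=(q_j/\kappa_j)^{1/2}\vartheta_j$ and $D=\sum(x_j-x_j')^2$. Then $T^\circ=D+A^\circ-C^\circ$, where

$$A^\circ=\sum q_j\{(1-\kappa_j)X_j^2-1\},\qquad C^\circ=\sum q_j(\kappa_j^{-1}-1)\vartheta_j^2.$$

Under $H_0$, (2) and Lemma 7(i) give $ED\le\sum\kappa_j+R_*h_*^{2s}\le2W$ for large $n$.

Let the seed contain independent standard normal vectors $\Gamma_l$ and uniform phases $\upsilon_l\in[0,2\pi]$, for $l\le B_1$. Store the signs $\chi_l$ of $\cos(W^{-1/2}\Gamma_l\cdot x+\upsilon_l)$, together with a $B_2$-bit check value of $\lfloor BA^\circ/V\rfloor$. The tester computes

$$\widehat e=\frac{\pi}{2B_1}\sum_{l\le B_1}\chi_l\cos(W^{-1/2}\Gamma_l\cdot x'+\upsilon_l).$$

Averaging over the phases and then over the $\Gamma_l$ shows that, given $X$, this has mean $e^{-D/(2W)}$. Its conditional variance is $O(1/B)$. Outside an event of probability $\eta/4$, its error is therefore at most $C_1B^{-1/2}$, where $C_1$ depends only on $\eta$.

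Reject at once if $\widehat e<e^{-1-4/\eta}$. By Markov's inequality for $D$, this has probability at most $\eta/2$ under $H_0$ when $B$ is large.

Otherwise put $\widehat D=-2W\ln\widehat e$. Outside the same exceptional event, $|\widehat D-D|\le C_2W/\sqrt B\le C_2V$, where $C_2$ depends only on $\eta$. Apply Step 3 of Algorithm 2 with $\widehat C=C^\circ-\widehat D$ and upper threshold $zV/2$. False matches again have probability $O(1/B)$.

The statistic $T^\circ$ has mean $Q$ and variance at most $2V^2+4Q$. We have $Q=0$ under $H_0$ and $Q\ge zV$ under the alternative. By Chebyshev's inequality, both error probabilities are at most $\eta$ once $z$ is large enough in terms of $\eta$.

The operation count covers one fast Fourier transform, $O(B)$ inner products and $O(B^2)$ check values. ∎
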